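# Why Request Evidence Early?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal must decide on a known date and relies on a biased agent for evidence about a changing state. A test on that date reveals everything she needs and costs no more than an earlier one. Should she ever ask earlier? We extend the model of Espitia and Muñoz-Rodríguez (2026) to any finite horizon, any finite Markov chain and random mechanisms, assuming that a test costs the agent no more than it costs the principal. Last-minute requests always achieve a loss of at most $\sqrt{2\kappa L^*}$, where $L^*$ is the optimal loss and $\kappa$ the principal's effective testing cost. The exponent is sharp, and an early spot check can reduce the loss by a factor exponential in the horizon. Suppose also that the agent's cost is low enough for him always to comply with a final test. Then an agent who has reported nothing need not be asked early until he is more likely than not to have received free evidence. Under these cost assumptions, last-minute requests are optimal in all environments exactly when there are two periods, or there are three and free evidence arrives with probability at most one half per period.

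## 1 Introduction

Institutions often ask for evidence well before they act on it. A transplant authority has an evident reason to do so, since it does not know when an organ will become available. But interim evidence is also demanded ahead of decisions with a fixed date, such as the renewal of a license or the end of a probation. This is harder to explain. An early test goes stale, and it may duplicate evidence that would have turned up for free.

Espitia and Muñoz-Rodríguez (2026), henceforth EM, provide a framework in which to examine the issue. An agent wants a favorable decision. He can buy verifiable evidence about a changing state, sometimes obtains it at no cost, and can hide both his purchases and his results. The principal commits to testing and assignment policies and cannot pay him. There are two periods, and the optimal mechanisms that EM derive never request a test in the first. Incentives determine *who* is tested at the last minute.

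We ask whether incentives can also move a test to an earlier date, and how much this can be worth. We allow any finite horizon, any finite Markov chain and random mechanisms. Throughout, a test costs the agent no more than it costs the principal.

First, we bound the loss from never asking early. Last-minute requests achieve a loss of at most $\sqrt{2\kappa L^B}$, where $L^B$ is the loss without agency frictions and $\kappa$ is the principal's effective testing cost (Theorem 1).

Second, we show that the square root cannot be removed. In a family of two-state environments with date-dependent transitions, the best last-minute mechanism loses about $\sqrt{\kappa L^B}$. A rare early spot check loses only a multiple of $L^B$ that does not depend on the horizon (Corollary 1). Early requests can also be strictly optimal under EM's own symmetric chain, with three periods and frequent free evidence (Proposition 2).

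Third, we determine how early the principal may need to ask. Here we add the assumption that the agent always complies with a final test. An agent who has reported nothing need not receive an early request until the probability that he has had free evidence exceeds one half, and this threshold is exact (Theorem 2). We then identify all horizons and arrival probabilities for which last-minute requests are always optimal (Theorem 3).

### 1.1 Related literature

The closest paper is EM, from which we take the payoffs, the evidence technology, the baseline and the notion of a forcing mechanism. Their analysis concerns two periods, a binary state and deterministic mechanisms.

Uncertainty about whether an agent holds evidence goes back to Dye (1985). Kremer, Schreiber and Skrzypacz (2024) and Kolb and Zhou (2026) study such evidence when the state evolves. Their receivers neither commit nor request tests.

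Random audits support self-reporting in Kaplow and Shavell (1994), and in the dynamic models of Wang, Sun and de Véricourt (2016) and Wagner and Knoepfle (2021). Varas, Marinovic and Skrzypacz (2020) compare random and periodic inspections. In these dynamic models the state matters continually, whereas here only its final value does. Strausz (2005) compares early and late verification under moral hazard.

The intuition for our spot check is related to an argument of Shavell (1993): when sanctions are bounded, punishing a risky act can deter more than punishing the occasional harm it causes. In our setting the sanction is a wrong decision, and it also falls on agents who had nothing to disclose. This feature produces the threshold of one half.

Finally, we use promised utilities as in Spear and Srivastava (1987). Theorem 1 rests on a comparison in the style of prophet inequalities (Krengel and Sucheston, 1977), in which the prophet knows which arrival is the last (compare Bruss, 2000). The factor of two lost by probability matching is familiar from Cover and Hart (1967).

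## 2 Motivating example

An applicant almost surely deserves approval. With a small probability $\varepsilon$ he has a warning sign, which any test taken before the decision date would show. The sign then disappears with probability $1-\varepsilon$. Otherwise he should be rejected. Approving everyone produces an error with probability $\varepsilon^2$.

The principal would like to give a final test only to applicants who report the warning sign. Such a report lowers the chance of approval by $\varepsilon$, so concealment must be penalized by as much.

A final test is a poor way to impose this penalty, because it exposes a concealer only with probability $\varepsilon$. Nearly every silent applicant would have to take it. A test one period earlier exposes him for sure. It is then enough to check a fraction of about $\varepsilon$ of silent applicants and reject those who show the sign.

These rejections are almost all mistakes. But when free evidence is common, few applicants are still silent at that point, and the mistakes are rare. Section 5.2 makes this argument precise.

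## 3 Model

**Preliminaries.** A principal $P$ (she) faces an agent $A$ (he) at dates $t=1,\dots,T$, with $T\ge2$. The state $\omega_t$ is a finite Markov chain whose transition probabilities may depend on $t$. At each date we discard states of probability zero, and we add a deterministic state $\omega_0$. After date $T$, $P$ accepts ($x=1$) or rejects ($x=0$). The correct decision is $y=y(\omega_T)\in\{0,1\}$. Let
$$p_t:=\Pr[y=1\mid\omega_t],\qquad e_t:=\min\{p_t,1-p_t\}.$$
Neither player observes the state directly. In EM, $T=2$, $y=\omega_2$, and the binary state persists with probability $\rho$.

**Evidence and timing.** At each date, $P$ first announces whether she requests a test. Then $A$ privately chooses whether to buy one. If he does, he obtains evidence of $\omega_t$. Otherwise he obtains it with probability $\pi\in(0,1)$, independently of everything else. Finally he sends a report $r_t$, which is either the evidence just obtained or $\varnothing$. Write $q:=1-\pi$.

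**Payoffs.** A test costs $c>0$ to $A$ and $k>0$ to $P$. The effective costs are $\gamma:=c/q$ and $\kappa:=k/q$. Let $N$ be the expected number of tests bought. The agent's payoff is $\mathbb E[x]-cN$. The principal's *loss* is
$$FA+FR+kN,\qquad FA:=\Pr[x=1,y=0],\quad FR:=\Pr[x=0,y=1].$$

The following assumption is maintained throughout. It holds, for instance, if $P$ internalizes $A$'s expenses.

**Assumption 1.** $c\le k$.

### 3.1 Mechanisms

A mechanism specifies the probability of a request at each date, and the final probability of acceptance, as functions of past requests and reports. Equivalently, it is a secret lottery over deterministic mechanisms.

A mechanism is *forcing* if an unanswered request leads to rejection and no further requests. It is *incentive compatible* (IC) if it is forcing and it is optimal for $A$ to test exactly when asked and to disclose all evidence. We call this behavior *compliance*.

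**Lemma 1.** *The joint distribution of states, tests and assignments generated by a mechanism and a best response of $A$ is also generated by an IC mechanism.*

This is the usual revelation argument (Myerson, 1986; EM, Proposition 3). We therefore consider only IC mechanisms, so any test that a mechanism induces counts as requested.

A request is *early* if it is made before date $T$. A mechanism is *last-minute* if it makes no early request. Let $L^*$ be the least loss over all IC mechanisms, and $L^{\rm late}$ the least loss over last-minute ones. Both are values of finite linear programs and are attained.

## 4 Baseline and last-minute mechanisms

### 4.1 Baseline mechanism

Suppose that $P$ controls testing and sees all evidence. She has no reason to test early, since the same expense at date $T$ removes all error. Let $\lambda$ be the last date before $T$ at which free evidence arrives, with $\lambda=0$ if there is none. At date $T$ she either pays $k$ or errs with probability $qe_\lambda$. Her loss is
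$$L^B=\mathbb E\min\{k,\,qe_\lambda\},$$
and $L^B\le L^*\le L^{\rm late}$.

### 4.2 What last-minute requests guarantee

**Theorem 1 (Square-root bound).** *Under Assumption 1, for every horizon and state process,*
$$L^{\rm late}\le\sqrt{2\kappa L^B}\le\sqrt{2\kappa L^*}.$$
*Moreover, some deterministic last-minute IC mechanism has loss at most*
$$\sqrt{\kappa L^B}+\frac{\kappa L^B}{\pi c}.\tag{1}$$

The mechanism behind the first bound opens a window some time before the decision. When a sufficiently conclusive report arrives in the window, $P$ closes the case and accepts with probability $p_t$. This is the chance that $A$ would have had in a final test, so he gains nothing by selecting among results.

The difficulty is that $P$ must close the case at the *first* conclusive report in the window, whereas the baseline uses the *last* report. A long window relies on old evidence, and a short one is often empty. Balancing the two gives the square root.

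## 5 Optimal mechanisms

### 5.1 Incentive compatibility

After a report $r_t=\omega$, the rest of the mechanism is a mechanism for the chain started at $(t,\omega)$. We call $A$'s payoff in it his *promise*. For $v\in[0,1]$, let $\ell_{t,\omega}(v)$ be the least loss of an IC continuation with promise $v$. Every such promise is feasible, since $P$ can simply accept with probability $v$.

**Lemma 2 (Promises).**

1. *Replacing the continuation after a non-null report by another IC continuation with the same promise preserves incentive compatibility.*
2. *For all $v,v'\in[0,1]$, we have $\ell_{t,\omega}(v)\ge|v-p_t(\omega)|$ and $|\ell_{t,\omega}(v)-\ell_{t,\omega}(v')|\le|v-v'|$.*

Some of our results use a second assumption. In EM's chain it reads $\gamma\le1-\rho$, which is their case of low testing costs for $A$.

**Assumption 2.** $\gamma\le p_{T-1}(\omega)$ for every state $\omega$ at date $T-1$.

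The *final-test mechanism* ignores all reports before $T$, requests a test at $T$, and accepts if and only if the report shows $y=1$. Under Assumption 2, $A$ is willing to take this test whatever he has learned, so earlier tests are useless to him. Compliance is therefore optimal from every belief. An agent who assigns probability $p$ to $y=1$ obtains $p-c$, and the loss is $k$.

### 5.2 Improvements over last-minute requests

Call $A$ *silent* if he has not yet reported any evidence.

**Definition 1 (Warning-sign environment).** Fix $2\le s\le T-1$ and $K>0$, and let $0<c\le k=K\varepsilon^2$. The state is binary, $y=\omega_T$, and state 1 is absorbing. We have $\Pr[\omega_1=0]=\varepsilon$, and the state does not change through date $s$. At date $s+1$, state 0 becomes 1 with probability $1-\varepsilon$. If $s<T-1$, the only further transition is at date $T$, when state 0 becomes 1 with probability $\gamma$.

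The last clause serves only to satisfy Assumption 2. Below, $\varepsilon\to0$, and the constants in $O(\cdot)$ depend only on $T$, $\pi$ and $K$.

**Proposition 1 (Spot checks).** *Consider the warning-sign environment with $\varepsilon$ small.*

1. *Every IC mechanism that makes no request to a silent agent at dates $1,\dots,s$ has loss at least $\min\{1,Kq^{T-1}\}\,\varepsilon^2-O(\varepsilon^3)$.*
2. *Some IC mechanism has loss at most $2q^{s-1}\varepsilon^2+O(\varepsilon^3)$ and gives $A$ the payoff $1-\varepsilon^2+O(\varepsilon^3)$.*

**Corollary 1 (Sharpness).** *Let $T\ge3$, $s=T-1$ and $K=q^{-(T-1)}$. As $\varepsilon\to0$,*
$$\frac{L^{\rm late}}{\sqrt{\kappa L^B}}\to1,\qquad \limsup\frac{L^*}{L^B}\le\frac2{q^2},\qquad \liminf\frac{L^{\rm late}}{L^*}\ge\frac1{2q^{T-2}}.$$

In particular, $L^{\rm late}\ge(q/\sqrt2-o(1))\sqrt{\kappa L^*}$, and $L^*/\kappa$ can be made arbitrarily small by raising $T$. The exponent $1/2$ in Theorem 1 is thus best possible for every $\pi$.

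The leading constant in (1) is also exact. With $c=k$, the ratio of its second term to its first tends to $q^{T-1}/\pi$ in this family, which is small for large $T$.

The gain from asking early does not depend on date-dependent transitions, as the next result shows.

**Proposition 2 (EM's chain with three periods).** *Let $T=3$ and $y=\omega_3$, and let the binary state persist with probability $\rho=1-\varepsilon$. Fix $q\le1/3$, and set $\Pr[\omega_1=1]=q/3$, $k=\varepsilon$ and $\gamma=3\varepsilon/4$. Then*
$$L^*\le\left(\tfrac14+6q\right)\varepsilon+O(\varepsilon^2),\qquad L^{\rm late}\ge\left(\tfrac12-2q\right)\varepsilon-O(\varepsilon^2).$$
*Hence every optimal mechanism requests evidence early if $q<1/32$ and $\varepsilon$ is small.*

Here an agent with a bad first result is tempted to hide it and gamble on the final test. Testing silent agents at date 2 leaves less time for the state to change and makes the gamble less attractive.

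### 5.3 How early to ask

Let
$$m:=\min\{t\ge1:q^{t-1}<1/2\}.$$
This is the first date at whose start $A$ is more likely than not to have received free evidence.

**Theorem 2 (Median rule).**

1. *Under Assumptions 1 and 2, some optimal mechanism makes no request to a silent agent before date $\min\{m,T\}$.*
2. *If $m<T$, there is an environment satisfying both assumptions in which every optimal mechanism makes such a request by date $m$ with positive probability.*

The date $m$ depends neither on the state process nor on the costs. To see why, consider a request to a silent agent at date $s<T$. It can improve on a final test only by making promises that differ from $p_s$. Suppose that they differ by $\Delta$ on average.

This distortion costs $P$ at least $\Delta$ on the agents who are still silent, whose mass is $q^{s-1}$. It saves at most $\Delta$ on the agents who have already reported, whose mass is $1-q^{s-1}$. The request can pay only if the second group is larger. The main work in the proof is to adjust earlier promises without creating a profitable combination of concealment and hidden testing.

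**Theorem 3 (When last-minute requests suffice).** *Fix $T$ and $\pi$. Then $L^{\rm late}=L^*$ for all state processes and costs satisfying Assumptions 1 and 2 if and only if either $T=2$, or $T=3$ and $\pi\le1/2$.*

With four or more periods, early requests can help however rare free evidence is. By Theorem 2, when $m\ge T$ they need only be addressed to agents who have already reported. To deter hidden testing, $P$ sometimes has to reject agents with favorable reports. A spot check concentrates these rejections on agents who later develop a warning sign, so the same rejections also deter concealment.

## 6 Discussion

An early request is useful because it verifies information that the final state no longer reveals. That information is irrelevant to the decision once the final state is known, but it indicates what the agent may have concealed. Judging interim tests only by how well they predict the final state can therefore understate their value.

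The results have limits. Our examples use randomization, which EM exclude, and the spot check requires commitment to rejections that are usually mistaken. Theorems 2 and 3 rely on Assumption 2, so they do not cover the intermediate agent costs of EM's main characterization. Theorem 1 covers those costs whenever $c\le k$. Finally, we bound the value and timing of early requests without describing the optimal mechanism in every environment.

## 7 Conclusions

Under our cost assumptions, postponing all tests to the decision date is always optimal with two periods, but it can fail with three. The resulting loss is at most of the order of the geometric mean of the optimal loss and the effective cost of a test, and this order is attained. The earliest date at which a silent agent may need to be asked is set by the median arrival time of free evidence. Whether this rule survives when pessimistic agents refuse a final test remains open.

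## A Omitted Proofs

We use two facts repeatedly. First, a lottery over IC mechanisms is IC, because the constraints are linear. Second, buying a test raises the probability of having evidence by $q$. Not buying is therefore optimal if and only if the *value of evidence*, meaning $A$'s optimal expected continuation payoff with it minus that without it, is at most $\gamma$.

Let $\tau$ be the date of the first request along the path on which $A$ never reports, with $\tau=\infty$ if there is none. It is independent of the states and of the arrival of evidence.

### Proof of Lemma 1

Let $P$ run the original mechanism internally and play $A$'s best response on his behalf, using the evidence he reports. She requests a test exactly when that strategy buys one, and rejects if a request is unanswered. Compliance reproduces the original outcome.

By running the simulation himself, $A$ can imitate any deviation in the original mechanism, up to the first unanswered request. From then on the deviation yields at most zero, which he can also secure in the original mechanism. So no deviation is profitable. ∎

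### Proof of Theorem 1

We first compare the first arrival in a window with the last arrival.

**Lemma A.1.** *Let $1\ge g_0\ge\dots\ge g_{T-1}\ge0$. Define $J_0:=g_0$ and*
$$J_s:=\sum_{t=s}^{T-1}\pi q^{t-s}g_t+q^{T-s}\qquad(1\le s\le T).$$
*Then $J:=\min_{0\le s\le T}J_s$ satisfies $J^2\le\mathbb E[g_\lambda]$.*

*Proof.* We have $J\le J_T=1$ and may assume $J>0$. Put $f_t:=(J-g_t)^+$, so that $f_0=0$. Let $s$ be the first date with $g_s<J$, or $s=T$ if there is none. Since $g$ is nonincreasing, the inequality $J\le J_s$ rearranges to
$$\sum_{t=1}^{T-1}\pi q^{t-T}f_t\le1-J.$$
Define $f$ on $[1,\infty)$ by $f=f_t$ on $[q^{t+1-T},q^{t-T})$ for $1\le t\le T-1$, and $f=0$ elsewhere. Then $0\le f\le J$ and $\int f\le1-J$. As $u^{-2}$ is decreasing,
$$\sum_{t=1}^{T-1}\pi q^{T-1-t}f_t=\int_1^\infty\frac{f(u)}{u^2}\,du\le\int_1^{1/J}\frac{J}{u^2}\,du=J(1-J).$$
The left side is $\mathbb E[f_\lambda]$. Hence $\mathbb E[g_\lambda]\ge J-\mathbb E[f_\lambda]\ge J^2$. ∎

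**The mechanisms.** Fix $s\in\{1,\dots,T\}$ and put $\theta:=\pi c$. Each of the following mechanisms closes the case, with no request, at the first report at a date in $\{s,\dots,T-1\}$ that meets its condition.

- *Matching.* The condition is $2p_t(1-p_t)\le k$, and $P$ accepts with probability $p_t$.
- *Waiver.* The condition is $p_t>1/2$ and $e_t\le\theta$, and $P$ accepts.

If the case stays open, $P$ accepts if and only if the date-$T$ report shows $y=1$. She requests a test at $T$ if and only if the probability of $y=1$ given the last report is at least $\gamma$.

**Incentives.** Consider an agent with an open case, before his date-$T$ testing choice, who assigns probability $p$ to $y=1$. He can secure $p-c$ by waiting and testing at $T$. By optional stopping, no strategy gives him more than $p$ under matching, or more than $p+\theta$ under the waiver.

The value of evidence before $T$ is thus at most $c+\theta=(1+\pi)c\le\gamma$. A report that closes the case gives him the most he can obtain, namely $p_t$ or 1. Any other report before $T$ leaves the assignment rule unchanged. At $T$, disclosure is optimal, and testing is optimal if and only if $p\ge\gamma$. Both mechanisms are therefore IC.

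The loss from a case still open at $T$ is $k$ if $p_\lambda\ge\gamma$, and $qp_\lambda<c\le k$ otherwise. Also, $P$ can obtain a loss of at most $\min\{k,e_0\}$ deterministically, by taking $s=T$ or by making a constant decision. This covers the term $J_0$ in both arguments below.

**The first bound.** Let $g_t:=\mathbb E\min\{1,2e_t/k\}$. This sequence is nonincreasing by Jensen's inequality, since $p_t$ is a martingale.

Under matching, closing the case loses $2p_t(1-p_t)\le2e_t$, and every way of ending the case loses at most $k$. Conditional on the first evidence in the window arriving at $t$, the loss is therefore at most $kg_t$. The total loss is at most $kJ_s$. By Lemma A.1,
$$(L^{\rm late})^2\le k\,\mathbb E\min\{k,2e_\lambda\}\le2\kappa L^B.$$

**The second bound.** Use the waiver, and let $g_t:=\mathbb E\min\{1,e_t/k\}$. If $e_\lambda>\theta$, then $\min\{k,qe_\lambda\}\ge q\theta$. Open cases with $e_\lambda>\theta$ therefore contribute at most
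$$k\Pr[e_\lambda>\theta]\le\kappa L^B/\theta.$$

To bound the remaining loss, condition on the first evidence in the window, at date $t$. Let $\nu$ be the date at which the case closes, or $\lambda$ if it stays open.

- A closed case loses $e_\nu\le\theta$.
- An open case with $e_\nu\le\theta$ has $p_\nu=e_\nu<\gamma$, and so loses $qe_\nu$.

The public belief stopped at closure is a martingale, so the conditional expectation of $e_\nu$ is at most $e_t$. The remaining loss is thus at most $\min\{\theta,e_t\}\le\min\{k,e_t\}$. It is at most $k$ if the window is empty.

The total loss is at most $kJ_s+\kappa L^B/\theta$. Lemma A.1 gives $(kJ)^2\le k\,\mathbb E\min\{k,e_\lambda\}\le\kappa L^B$, which proves (1). ∎

### Proof of Lemma 2

By the Markov property, anything $A$ concealed before a non-null report is irrelevant afterwards. His optimal payoff in an IC continuation is its promise, however he reached it. This proves part 1.

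For part 2, write $p=p_t(\omega)$ and $\ell=\ell_{t,\omega}$. In any continuation,
$$v=p+FA-FR-cN.\tag{2}$$
Assumption 1 then gives $\ell(v)\ge|v-p|$. Constant decisions show that $\ell(0)=p$ and $\ell(1)=1-p$. Hence $\ell(v)\ge\ell(0)-v$ and $\ell(v)\ge\ell(1)-(1-v)$. Lotteries make $\ell$ convex, so all its chords have slopes in $[-1,1]$. ∎

### Proof of Proposition 1

Let $\varepsilon':=\Pr[y=0\mid\omega_1=0]=\varepsilon-O(\varepsilon^3)$.

**Part 1.** By hypothesis, $\tau>s$. Put $\alpha:=\Pr[\tau\le T]$. Say that $A$ *hides* if he neither tests nor reports until the first request, and complies from then on. Let $X_i$ be his probability of acceptance when he hides, given $\omega_1=i$, and put $z:=1-X_1$.

If $\tau=\infty$, the outcome of hiding does not depend on the state. If $s<\tau\le T$ and $\omega_1=0$, then $\omega_\tau=1$ with probability at least $1-\varepsilon$, in which case the continuation is the same as for $\omega_1=1$. Thus
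$$X_0\ge1-z-\alpha\varepsilon.$$

Compliance and hiding coincide unless free evidence arrives before any request. At the first such arrival, incentive compatibility makes compliance at least as good as hiding. Its conditional probability of acceptance is therefore lower by at most $Tc$. By the Markov property, this remains true conditional on $\omega_1$. So under compliance,
$$\mathbb E[x\mid\omega_1=0]\ge X_0-Tc.$$

We also have $FA\ge\varepsilon\,(\mathbb E[x\mid\omega_1=0]-1+\varepsilon')$. Given $\tau$, no free evidence precedes it with probability at least $q^T$, and at least $q^{T-1}$ if $\tau\le T$. On that event compliance and hiding coincide. Altogether,
$$FA\ge(1-\alpha)\varepsilon^2-\varepsilon z-O(\varepsilon^3),\qquad FR\ge(1-\varepsilon)q^Tz,\qquad N\ge\alpha q^{T-1}.\tag{3}$$
For small $\varepsilon$, the terms in $z$ have a nonnegative sum. The loss is then at least $(1-\alpha+\alpha Kq^{T-1})\varepsilon^2-O(\varepsilon^3)$.

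**Part 2.** Put $\beta:=\varepsilon'+c$, and consider the following mechanism.

- After a report of 1 before date $s$, accept.
- After a report of 0 before date $s$, run the final-test mechanism. Its promise is $1-\beta$.
- If $A$ is silent at the start of date $s$, accept with probability $1-\beta$. With probability $\beta$, request a test at $s$ and accept if and only if he reports 1.

An agent in state 0 who stays silent until $s$ obtains at most $1-\beta$. Disclosure is thus optimal in both states. An uninformed agent obeys the request because $1-\varepsilon\ge\gamma$. Before $s$, he obtains at most $1-\varepsilon\beta-c$ by buying a test, and at least $1-\varepsilon\beta-\beta c$ by complying. So the mechanism is IC.

The agent's payoff is $1-\varepsilon\beta-q^{s-1}\beta c=1-\varepsilon^2+O(\varepsilon^3)$. The loss is at most
$$\varepsilon k+q^{s-1}(\varepsilon^2+\beta\varepsilon+\beta k)=2q^{s-1}\varepsilon^2+O(\varepsilon^3).\qquad∎$$

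### Proof of Corollary 1

Always accepting loses $\varepsilon^2$. Proposition 1 therefore gives $L^{\rm late}=\varepsilon^2+O(\varepsilon^3)$ and $L^*\le2q^{T-2}\varepsilon^2+O(\varepsilon^3)$. Moreover, $\kappa=q^{-T}\varepsilon^2$ and
$$L^B=q^{T-1}\min\{k,q\varepsilon^2\}+(1-q^{T-1})\,\varepsilon\min\{k,q\varepsilon\}=q^T\varepsilon^2+O(\varepsilon^3).$$
The three claims follow. ∎

### Proof of Proposition 2

Write $\mu:=q/3$.

**Upper bound.** If $r_1=1$, accept. If $r_1=\varnothing$, request a test at date 2 and accept if and only if $r_2=1$. If $r_1=0$, make no request and accept with probability
$$\begin{cases}1&\text{if }r_2=1,\\ \tfrac34\,\mathbb 1[r_3=1]&\text{if }r_2=0,\\ \tfrac{\pi\gamma}2+\tfrac38\,\mathbb 1[r_3=1]&\text{if }r_2=\varnothing.\end{cases}$$

Consider incentives after $r_1=0$. At date 3, disclosure is optimal. The value of evidence is $\gamma$ after $r_2=0$. After $r_2=\varnothing$, it is $(1-\varepsilon)\gamma$ if $A$ had no evidence at date 2, and $\gamma/2$ if he concealed a 0. In none of these cases does he gain by testing.

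At date 2, disclosing a 1 yields the maximal payoff, and a 0 yields $\pi\gamma$ whether disclosed or not. Without evidence, $A$ obtains $\pi\gamma/2+\pi\gamma(1-\varepsilon)$. The value of evidence is thus $\varepsilon-\pi\gamma/2$, which is at most $\gamma$ because $\pi\ge2/3$. The promise after $r_1=0$ is
$$v=\pi\varepsilon+\pi\gamma(1-\varepsilon)+q\pi\gamma/2.$$
For small $\varepsilon$, it satisfies $0\le v-\varepsilon\le\pi\gamma-q\varepsilon/2$.

At date 1, concealing a 0 yields at most $\varepsilon\le v$. An uninformed agent obeys the date-2 request, since $\Pr[\omega_2=1]\ge\gamma$. The value of evidence at date 1 is
$$\mu\varepsilon+(1-\mu)(v-\varepsilon)+c\le\pi\gamma+c=\gamma,$$
where we used $\mu\le(1-\mu)q/2$. The mechanism is therefore IC.

The contributions to the loss are bounded as follows.

| Reports | $r_1=\varnothing$ | $r_1=1$ | $(0,1)$ | $(0,0)$ | $(0,\varnothing)$ |
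|---|---|---|---|---|---|
| Bound | $2q\varepsilon$ | $\frac23q\varepsilon$ | $\varepsilon^2$ | $(\frac14+\frac34q)\varepsilon$ | $\frac{19}8q\varepsilon$ |

Their sum is at most $(\frac14+6q)\varepsilon+\varepsilon^2$.

**Lower bound.** Take a best last-minute mechanism. Its loss is at most $k=\varepsilon$. Let $X$ be the probability of acceptance after the reports $(\varnothing,\varnothing,1)$, averaged over whether a request is made. Since $FR\ge q^2\pi\mu(1-X)$, we have $X=1-O(\varepsilon)$.

An agent who sees $\omega_1=0$ assigns probability $p=2\varepsilon(1-\varepsilon)$ to $y=1$. By staying silent and testing at date 3, he obtains at least $pX-c$. His promise is thus at least $p-c-O(\varepsilon^2)$. By (2), conditional on $r_1=0$,
$$FA+FR+kN\ge2FR+kN-c-O(\varepsilon^2).$$

Now condition on $r_1=r_2=0$, an event whose probability is bounded away from zero. Let $\alpha$ be the probability of a request. If $\alpha<1$, let $x_1,x_0,x_\varnothing$ be the probabilities of acceptance after each date-3 report when there is no request.

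Disclosure requires $x_0,x_1\ge x_\varnothing$. Obedience then requires $\varepsilon(x_1-x_\varnothing)\le\gamma$, that is, $x_1\le x_\varnothing+\frac34$. False acceptances are $O(\varepsilon)$, so $(1-\alpha)x_\varnothing=O(\varepsilon)$. At this history, therefore,
$$2FR+kN\ge2(1-\alpha)\varepsilon(1-x_1)+\alpha\varepsilon\ge\varepsilon/2-O(\varepsilon^2).$$
The final bound also holds if $\alpha=1$. Combining these estimates,
$$L^{\rm late}\ge\pi(1-\mu)\left(\frac\pi2-\frac{3q}4\right)\varepsilon-O(\varepsilon^2)\ge\left(\frac12-2q\right)\varepsilon-O(\varepsilon^2).\qquad∎$$

### Proof of Theorem 2

Part 2 follows from Proposition 1 with $s=m$ and $K=q^{-(T-1)}$, since $2q^{m-1}<1$.

For part 1, take an optimal mechanism and let $s$ be the smallest value of $\tau$ with positive probability $\alpha$. Suppose that $s<\min\{m,T\}$. We construct an IC mechanism with $\tau>s$ and no greater loss. Repeating this step proves the claim.

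**Step 1: Incentives before $s$.** For $t\le s-1$, define the following payoffs, net of costs incurred after date $t$.

- $v_t(\omega)$ is the promise after a first report $\omega$ at date $t$.
- $w_t(\omega)$ is the payoff, given $\omega_t=\omega$, of an agent who is silent through $t$ and complies afterwards.
- $U_t(b)$ is the optimal payoff of an agent who is silent through $t$ and has belief $b$ about $\omega_t$.

Let $a_t:=v_t-w_t$ be the premium for reporting. Let $G_t(b):=U_t(b)-\mathbb E_b[w_t]\ge0$ be the largest gain from future deviations. With $\delta_\omega$ denoting the point mass at $\omega$, disclosure at $t$ is optimal if and only if
$$a_t(\omega)\ge G_t(\delta_\omega)\quad\text{for all }\omega.\tag{4}$$

Let $b^+$ be the belief about $\omega_t$ induced by a belief $b$ about $\omega_{t-1}$. If (4) holds at $t$, then
$$U_{t-1}(b)=\max\{\mathbb E_{b^+}[v_t]-c,\ \pi\mathbb E_{b^+}[v_t]+qU_t(b^+)\}.$$
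In addition,
$$w_{t-1}=\mathbb E[\pi v_t+qw_t\mid\omega_{t-1}].\tag{5}$$
Subtracting gives
$$G_{t-1}(b)=\max\{q\,\mathbb E_{b^+}[a_t]-c,\ q\,G_t(b^+)\}.\tag{6}$$
The given mechanism is IC. It therefore satisfies (4) for $1\le t<s$, and $G_0=0$.

**Step 2: Postponing the request.** At date $s$, a silent agent faces a request with probability $\alpha$. Let $u(\omega_s)$ be his promise after answering it, and put $\Delta:=\mathbb E|u(\omega_s)-p_s|$. Replace this branch with the final-test mechanism and leave the other branch unchanged. Primes will denote the new mechanism.

In the original mechanism $A$ observes the branch, so $G_{s-1}$ is the weighted average of the deviation gains in the two branches. By Assumption 2, the gain in the final-test mechanism is zero at every belief. Hence
$$G'_{s-1}\le G_{s-1},\qquad w'_{s-1}-w_{s-1}=\alpha\,\mathbb E[p_s-u(\omega_s)\mid\omega_{s-1}].\tag{7}$$

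**Step 3: Adjusting earlier promises.** For $t=s-1,\dots,1$ in turn, set
$$v'_t:=\min\{1,\,w'_t+a_t\},$$
and deliver this promise at least loss. Suppose inductively that $G'_t\le G_t$ at all beliefs.

If $v'_t(\omega)=1$, disclosing $\omega$ is optimal. Otherwise
$$a'_t(\omega)=a_t(\omega)\ge G_t(\delta_\omega)\ge G'_t(\delta_\omega).$$
So (4) holds in the new mechanism. In particular $v'_t(\omega)\ge U'_t(\delta_\omega)\ge0$, and the promise is feasible.

Since $a'_t\le a_t$, equation (6) yields $G'_{t-1}\le G_{t-1}$. By induction $G'_0=0$, and the new mechanism is IC.

**Step 4: Comparing losses.** Because $v_t=\min\{1,w_t+a_t\}$, we have $|v'_t-v_t|\le|w'_t-w_t|$. Backward induction using (5) and (7) then gives
$$\mathbb E|v'_t-v_t|\le\mathbb E|w'_t-w_t|\le\alpha\Delta\qquad(1\le t<s).$$

The first report occurs before $s$ with probability $1-q^{s-1}$, at a date independent of the states. By Lemma 2, the new promises raise the loss by at most $(1-q^{s-1})\alpha\Delta$.

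The replaced branch is reached with probability $q^{s-1}\alpha$. Its loss was at least $k+\Delta$ by Lemma 2, and it is now $k$. The total change is at most $\alpha\Delta(1-2q^{s-1})$, which is nonpositive because $s<m$. ∎

### Proof of Theorem 3

**Sufficiency.** If $T=2$, Theorem 2 applies directly, since $m\ge2$.

Let $T=3$ and $\pi\le1/2$, so that $m\ge3$. By Theorem 2, it remains to remove requests at date 2 that follow a report $\omega$ at date 1. Conditional on such a request, the continuation is IC. Let $v$ be $A$'s payoff in it, and let $p:=p_1(\omega)$. The promises after the test average $v+c$. By Lemma 2 and Jensen's inequality, the loss is at least
$$h(v):=k+|v+c-p|.$$

Now consider three last-minute continuations.

- Rejection has promise 0 and loss $p\le h(0)$.
- The final-test mechanism has promise $p-c$ and loss $k=h(p-c)$.
- Acceptance has promise 1 and loss $1-p\le h(1)$.

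The function $h$ is affine on each side of $p-c$. A lottery over these continuations therefore delivers $v$ with loss at most $h(v)$. Substituting it for the branch with the request leaves the promise after $\omega$ unchanged, so Lemma 2 applies.

**Necessity when $T=3$ and $\pi>1/2$.** Corollary 1 gives $L^*<L^{\rm late}$ for small $\varepsilon$, because $2q<1$.

**Necessity when $T\ge4$.** Let $c=\varepsilon^3$ and $k=2q^{-(T-2)}\varepsilon^2$. The first state is $H$ or $D$ with equal probability.

- State $D$ persists through $T-1$. It then becomes 1 with probability $\gamma$, and 0 otherwise.
- After $H$, dates $2,\dots,T$ follow the warning-sign environment with horizon $T-1$ and parameter $s=T-2$.

Let $y=\omega_T$ and $p:=p_1(H)=1-\varepsilon^2$. Both assumptions hold for small $\varepsilon$. Take a best last-minute mechanism, whose loss is at most $k=O(\varepsilon^2)$, and let $v$ be its promise after $r_1=H$.

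We first bound $v$. Step 1 of the preceding proof applies at all dates before $T$. Equations (4) and (6), together with $G_0=0$, give $a_t\ge0$ and $\mathbb E[a_t]\le\gamma$. Hence $\mathbb E[a_t\mid\omega_1=H]\le2\gamma$, and (5) yields
$$v\le2T\gamma+\mathbb E[w_{T-1}\mid\omega_1=H].$$
Let $\xi$ be the probability of acceptance given silence through $T-1$ and $\omega_T=0$. Since $FA\ge q^{T-1}\xi(1-\gamma)/2$, we have $\xi=O(\varepsilon^2)$. It follows that
$$v\le2T\gamma+p+(1-p)\xi=p+O(\varepsilon^3).\tag{8}$$

Next, consider the continuation after $r_1=H$. It is reached with probability $\pi/2$, so its loss is $O(\varepsilon^2)$. Apply (3) to it, with horizon $T-1$. The second inequality gives $z=O(\varepsilon^2)$. The other two then give
$$FA\ge(1-\alpha)\varepsilon^2-O(\varepsilon^3),\qquad kN\ge2\alpha\varepsilon^2.$$
By (2) and (8), its loss is
$$2FA+kN+(p-v)-cN\ge2\varepsilon^2+|p-v|-O(\varepsilon^3).$$

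In contrast, part 2 of Proposition 1 and Lemma 2 give
$$\ell_{1,H}(v)\le2q^{T-3}\varepsilon^2+|p-v|+O(\varepsilon^3).$$
Since $q^{T-3}<1$, the same promise can be delivered at strictly lower loss when $\varepsilon$ is small. By Lemma 2, this replacement preserves incentive compatibility. Hence $L^*<L^{\rm late}$. ∎
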